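# Search-Free Parsing of Pruned Word Graphs: A Characterization of the Multiple Context-Free Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which languages can be parsed by MUSE consistency alone. We call a constraint dependency grammar *search-free* if a fixed level of MUSE consistency decides whether a parse exists, on every word graph and after arbitrary deletions of role values. We show that a language without the empty string has a search-free grammar if and only if it is multiple context-free. Ternary constraints suffice. Binary constraints and MUSE arc consistency also suffice, provided a role value may name several modifiees. No further languages are gained by replacing consistency with polynomial-size monotone circuits or, unless FPT = W[1], with any polynomial-time algorithm. We then show that the characterization fails if the input is restricted to single sentences or to unpruned domains. With binary constraints and a single modifiee we obtain all context-free languages without the empty string, and we leave the exact class open.

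## 1. Introduction

Helzerman and Harper (1996) introduced MUSE CSP so that grammar constraints could be applied to all the sentences of a word graph at once. For the languages $a^nb^nc^n$ and $ww$, on word graphs containing every string of a given length, they observed that MUSE arc consistency leaves only values which occur in a parse. This paper asks for which languages a grammar can be written so that propagation is always enough. We first review constraint-based parsing, and then make the question precise.

### 1.1 Constraint Dependency Grammars and Word Graphs

Constraint Dependency Grammar (CDG) is due to Maruyama (1990), who showed that it generates all context-free languages and more. In a word graph, its constraints compare time intervals. Let $\Sigma$ be a finite set of categories. All our languages are subsets of $\Sigma^+$.

**Definition 1** (Word Graph) *A* position *is a pair of integers $(b,e)$ with $0\le b<e\le T$, and a* word *is a position together with a category. A* word graph *$W$ is a set of words, with an edge from $u$ to $v$ whenever $u$ ends where $v$ begins. A* segment *is a path which begins at time $0$ and ends at time $T$.*

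We write $p<q$ if position $p$ ends no later than $q$ begins. Two positions *clash* if they are neither equal nor ordered. A sentence $c_1\cdots c_n$ is the word graph with category $c_t$ at position $(t-1,t)$.

**Definition 2** (Grammar) *A grammar $G=\langle\Sigma,R,\Lambda,C\rangle$ of* valence *$m$ has finite nonempty sets $R$ of role-ids and $\Lambda$ of labels, and a finite set $C$ of constraints. A* role *is a word together with a role-id. A* value *specifies a role, a label, and a list of $m$ positions called* modifiees. *The positions of a value are its modifiees and the position of its word. A* constraint *is a Boolean formula whose variables range over values. It may test their categories, role-ids and labels, and compare their positions by $<$ and $=$. The* arity *of $G$ is the largest number of variables in a constraint.*

A grammar of valence one is called *ordinary*. It is a CDG as described by Helzerman and Harper, except that we omit numerical position constants and represent the modifiee nil by the word's own position.

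**Definition 3** (Parse) *A set of values is* admissible *if it has at most one value per role, its words lie on a common segment, no two of its positions clash, and every tuple from it satisfies the constraints. A* parse *is an admissible set which assigns all the roles of some segment. $L(G)$ is the set of sentences which have a parse.*

The ban on clashes is the segmental incompatibility of Helzerman and Harper's Figure 8.

### 1.2 Search-Free Grammars

A parser seldom works with full domains. Other knowledge sources delete values, and so does each choice made while a parse is extracted. An instance of the *parsing problem* for a fixed grammar $G$ is therefore a word graph $W$ together with an arbitrary set $D$ of values for its roles. The question is whether $D$ contains a parse.

**Definition 4** (MUSE $k$-Consistency) *Let $k\ge2$. A nonempty family $F$ of admissible subsets of $D$, each of size at most $k$, is* MUSE $k$-consistent *if it is closed under subsets and every $f\in F$ with $|f|<k$ has a* supporting segment. *This is a segment through the words of $f$ in which every role has a value $y$ with $f\cup\{y\}\in F$.*

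For binary grammars, level 2 is MUSE arc consistency, which MUSE AC-1 enforces, and level 3 adds MUSE path consistency. The subsets of size at most $k$ of a parse in $D$ always form a consistent family. We are interested in the converse.

**Definition 5** (Search-Free Grammar) *A grammar is* search-free at level $k$ *if, for all $W$ and $D$, the existence of a MUSE $k$-consistent family implies that $D$ contains a parse.*

Such a grammar needs no backtracking. One can examine the values in turn and discard each value whose removal leaves a consistent family. What remains is a parse.

We prove that the languages of search-free grammars are exactly the multiple context-free languages (Seki, Matsumura, Fujii, & Kasami, 1991; Vijay-Shanker, Weir, & Joshi, 1987). Thus a standard model of mild context-sensitivity is recovered from a requirement on propagation which mentions no derivations.

Several earlier results are close to ours. For CSPs with arbitrary constraints on a prescribed graph, treewidth governs both the power of local consistency (Freuder, 1990; Atserias, Bulatov, & Dalmau, 2007) and tractability (Grohe, 2007). These theorems do not apply directly, because the constraint graph of a sentence is complete and its constraints are fixed by the grammar. We use word graphs to transfer them to a different graph, the one formed by the modifiees of a parse.

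The connection between tree-like graphs and multiple context-free languages is also known (Engelfriet & Heyker, 1991; Weir, 1992; Aiswarya, Baumann, Saivasan, Schütze, & Zetzsche, 2025), and Kuhlmann (2013) develops dependency grammar within this class. There the tree-like structure is assumed, whereas here it is forced. Finally, Quimper and Walsh (2007) make propagation complete for context-free grammars by introducing variables for the entries of a chart. A CDG has only a fixed number of variables per word, so it requires a different encoding.

### 1.3 Basic Properties

We use three facts throughout.

- **(F1)** A position which clashes with no word of a segment is the position of one of its words, because the segment covers $[0,T]$.
- **(F2)** By (F1), every position of $f$ occurs on every supporting segment of $f$.
- **(F3)** If a word $v$ lies on a supporting segment of $f$, then $f$ extends within $F$ to any set of roles of $v$, as long as its size stays at most $k$. Indeed, after the first extension every supporting segment contains $v$.

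When we speak of circuits for the parsing problem, $W$ consists of all words in $[0,T]$, the inputs indicate the members of $D$, and size is measured against $T$. This loses nothing, since words without values cannot take part in a parse.

**Lemma 1** *The parsing problem of a search-free grammar has a polynomial-time algorithm and polynomial-size monotone circuits.*

**Proof:** Start with all admissible subsets of $D$ of size at most $k$. Repeatedly delete a set if one of its subsets has been deleted, or if it has size less than $k$ and no supporting segment. A consistent family exists if and only if the empty set survives.

The support test for $f$ is reachability through those words all of whose roles extend $f$. By (F1) and admissibility, a segment of such words automatically contains the words of $f$. There are polynomially many sets and rounds, and survival in each round is a polynomial-size monotone function of survival in the previous round. □

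## 2. Search-Free Grammars for Multiple Context-Free Languages

In this section, we build a binary grammar for which MUSE arc consistency is exact. We then turn to ordinary grammars.

### 2.1 Multiple Context-Free Grammars

A nonterminal of a multiple context-free grammar (MCFG) derives tuples of strings. The number of components is its *dimension*, and start symbols have dimension one. We use rules of two forms:

- $A\to c$, where $c\in\Sigma$ and $A$ has dimension one.
- $A\to\varphi(B_1,B_2)$, where $\varphi$ forms each component of $A$ as a nonempty concatenation of components of $B_1$ and $B_2$, using each of these exactly once overall.

For example, the function taking $(x_1,x_2)$ and $(y_1,y_2)$ to $(x_1y_1,x_2y_2)$ builds the two halves of a string $ww$ in parallel.

Every multiple context-free language in $\Sigma^+$ has a grammar of this form, by the standard removal of erasing rules, empty components and unary rules, together with binarization (Seki et al., 1991; Rambow & Satta, 1999). The dimension of a grammar is the largest dimension of its nonterminals. The *dimension of a language* will mean the least dimension of a grammar for it in this form.

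### 2.2 The Grammar $G_H$

Let $H$ be an MCFG of dimension $d$. The grammar $G_H$ has two role-ids, `leaf` and `join`. Each value describes a node of a derivation tree, using the notation of Table 1.

| Notation | Meaning |
|---|---|
| span | Positions $(l,r)$ with $l\le r$: the first and last words of a component. |
| item | A nonterminal, a word called the head, and one span per component. |
| address | A position and a role-id. |
| link | An item, a lower address, an upper address, and an index 1 or 2. It describes a tree edge. |
| leaf value | A rule $A\to c$ and an up link. |
| inner value | A rule $A\to\varphi(B_1,B_2)$, an up link, and down links of indices 1 and 2. |
| top value | One down link, of index 1. |

Table 1: Data stored in the values of $G_H$.

Positions are stored as modifiees, and everything else is stored in the label. A link has at most $2d+3$ positions, so the valence is $m=6d+9$. Unused modifiees are required to be nil.

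A derivation of the sentence on a segment is *encoded* as follows. The head of a node is the word reached by always descending to the first child. A leaf is stored in the `leaf` role of its word. An inner node is stored in the `join` role of the head of its second child. An extra top node, placed above the root, is stored in the `join` role of the head of the root. The link of an edge records the item of its lower end, the addresses of both ends, and which child the lower end is.

Each word is the head of exactly one node that is a second child or the root. Hence every role receives exactly one value. The constraints are the following.

**C1** (unary). Leaf values belong to `leaf` roles, and the others to `join` roles. A value's own address is the lower address of its up link and the upper address of its down links. In addition, for a value at word $v$:

- A leaf value has a rule $A\to c$ in which $c$ is the category of $v$. Its item has nonterminal $A$, head $v$, and the span consisting of $v$ alone.
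- The item of a top value has a start symbol and head $v$.
- The three items of an inner value have the nonterminals of its rule. The up item has the head of the first down item, and the second down item has head $v$. Each up span takes its first and last positions from the first and last spans which $\varphi$ concatenates to form it. Wherever $\varphi$ places a span $(l',r')$ directly after a span $(l,r)$, we have $r<l'$.

**C2** (binary). No value has its word strictly between such a pair $r,l'$. No value has its word before or after the span of a top value.

**C3** (binary). If the lower address of a down link of $x$ is the address of $y$, then that link is the up link of $y$. If the upper address of the up link of $x$ is the address of $y$, then that link is the down link of $y$ with the same index.

Every encoding satisfies C1–C3, and so is a parse.

### 2.3 The Correctness of $G_H$

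**Theorem 1** *The grammar $G_H$ generates $L(H)$ and is search-free at level 2. Moreover, MUSE arc consistency leaves exactly the values which belong to a parse contained in $D$.*

**Proof:** Let $F$ be MUSE 2-consistent, and let $D^*$ be the set of values occurring in $F$. This set is nonempty because the empty set has a supporting segment. We show that each member of $D^*$ belongs to an encoding contained in $D^*$.

1. Let $x\in D^*$, and let $\sigma$ support $\{x\}$. By (F2), all positions of $x$ occur on $\sigma$. Every word of $\sigma$ has a value compatible with $x$. Hence, by C2, the spans concatenated at $x$ abut, and if $x$ is a top value, its span runs from $0$ to $T$. By C3, each link of $x$ is shared with a member of $D^*$ located at the other address of that link.

2. Define the weight of a link to be the total duration of its spans. It is a positive integer, at most $dT$. By part 1, the up weight of an inner value in $D^*$ is the sum of its two down weights. Starting from $x$, follow up links to members of $D^*$. The weights increase, so we reach a top value. Now attach a member of $D^*$ to every unmatched down link, and repeat. The weights decrease, so this produces a finite tree containing $x$. By C1, it is a derivation tree of $H$ with a top node added.

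3. We claim that the spans of each link are tiled by the words of the leaves below it, that each of these leaves is used once, and that the tilings spell the derived tuple. We also claim that the link records the correct first words, last words and head. At a leaf this is C1. At an inner node it follows from the claim for the children, C1, and the abutment in part 1.

At the top link, part 3 shows that the leaves form a segment. By C1, every node is stored at its prescribed word and role. The chosen values are therefore the encoding of a derivation.

Applying this to the family obtained from a single parse shows that every parse is an encoding, so $L(G_H)=L(H)$. Finally, consistency never removes a value of a parse contained in $D$. □

### 2.4 Ordinary Grammars with Ternary Constraints

The extra modifiees can be traded for a third variable and a higher level.

**Theorem 2** *A multiple context-free language of dimension $d$ has an ordinary grammar of arity three which is search-free at level $12d+18$.*

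**Proof:** Split each role of $G_H$ into $m$ roles with one modifiee each, and require these pieces to have the same label. Once labels are fixed, each of C1–C3 is a conjunction of conditions involving the words of $x$ and $y$, at most two modifiees of $x$, and at most one modifiee of $y$. Each condition becomes a constraint on two pieces of $x$ and one piece of $y$. The parses of the new grammar are exactly the split parses of $G_H$.

Let $F$ be MUSE $2m$-consistent for the new grammar. Consider the sets of at most two values of $G_H$ whose pieces together form a member of $F$. They are admissible, and by (F3) they form a MUSE 2-consistent family. Theorem 1 gives a parse all of whose pieces lie in $D$. □

### 2.5 Ordinary Grammars with Binary Constraints

For context-free languages, neither extra modifiees nor a third variable is needed.

**Theorem 3** *Every context-free language in $\Sigma^+$ has an ordinary binary grammar which is search-free at level 20.*

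**Proof:** Start from Chomsky normal form with start symbol $S$, and introduce nonterminals $X_c$ for the strings $u$ such that $X$ derives $uc$. A rule $X\to YZ$ gives the rules $X_c\to Y_b\,b\,Z_c$, and a rule $X\to c$ gives $X_c\to\varepsilon$. Add a new start symbol with rules $S'\to S_c\,c$. After empty rules are removed, every rule has the form $A\to B_1cB_2$, where either or both of $B_1,B_2$ may be absent.

Give each word $v$ five roles. Their modifiees $lo(v)$, $hi(v)$, $left(v)$, $right(v)$ and $gov(v)$ are meant to be the two ends of its constituent, its two children, and its parent. All five roles carry the same label, a rule whose terminal is the category of $v$. Call $v$ a *root* if the rule rewrites $S'$. We impose the following conditions and their mirror images. Each is a conjunction of binary constraints.

- **B1.** If the rule of $v$ has a $B_1$, then $lo(v)\le left(v)<v$. Otherwise $lo(v)=left(v)=v$. We have $gov(v)=v$ exactly when $v$ is a root, and in that case no word precedes $lo(v)$.
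- **B2.** For $u<v$, we have $left(v)=u$ if and only if $gov(u)=v$. When this holds, the rule of $u$ rewrites the $B_1$ of $v$.
- **B3.** If $lo(v)\le u<v$, then $u$ is not a root, $lo(v)\le lo(u)$, $hi(u)<v$, and $lo(v)\le gov(u)\le v$.

Every derivation gives a parse. Conversely, let $F$ be MUSE 20-consistent. A *record* is a member of $F$ consisting of the five values of one word. Its span runs from $lo$ to $hi$. By (F2) and (F3), a member of $F$ made of at most three records extends by a record at any of its modifiees. If $z$ is not a root and we extend by a record $z'$ at $gov(z)$, then B1–B3 show that the span of $z'$ strictly contains that of $z$. Thus a record of longest span is a root. By B1 and its supporting segment, its span is $[0,T]$.

Let $v$ be any record whose rule has a $B_1$, and extend it by a record $u$ at $left(v)$. We claim that no record $z$ with $z\cup u\cup v\in F$ satisfies $lo(v)\le z<v$ and lies outside the span of $u$. Otherwise, choose such a $z$ of longest span. By B3 it is not a root, and by B2 and B3 we have $lo(v)\le gov(z)<v$. Extend $z\cup u\cup v$ by a record $z'$ at $gov(z)$. If $z'$ lies in the span of $u$, then $z'=u$ or B3 applies. In either case the span of $z'$, and hence $z$, lies in the span of $u$, which is impossible. If $z'$ lies outside that span, it contradicts the choice of $z$.

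Apply the claim to a supporting segment of $u\cup v$. Together with B3, it shows that $lo(u)=lo(v)$ and that $hi(u)$ abuts $v$. The mirror statement holds for right children. Starting from a root and repeatedly choosing children, we obtain a finite derivation whose words form a segment. The chosen records are precisely its parse. This proves both that the grammar is search-free and that it generates no other sentences. □

## 3. The Limits of Propagation on Word Graphs

In this section, we show that a word graph can simulate an arbitrary CSP on the dependencies of any one parse.

**Definition 6** (Width) *Let $P$ be a parse of a sentence whose words are numbered $1,\dots,n$. Word $t$* points to *word $s$ if $s$ is a modifiee of one of its values. The graph $\Gamma(P)$ joins two distinct words if they are consecutive or if one points to the other. The* width *of a grammar is the supremum of the treewidths of these graphs.*

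### 3.1 Building a Word Graph from a CSP

Fix a parse $P$ of $c_1\cdots c_n$, and let $\Gamma'$ be $\Gamma(P)$ without the vertex $n$. Let $Q$ be a CSP *on* $\Gamma'$. That is, its variables are $1,\dots,n-1$, its constraints are unary or binary, and the binary ones lie on edges of $\Gamma'$.

The labels of $Q$ will serve as points in time. Add unconstrained variables $0$ and $n$ with one label each. Rename the labels so that the domains $Q_0=\{0\},Q_1,\dots,Q_n=\{T\}$ are consecutive blocks of integers. Let $W$ contain a word of category $c_t$ at every position in $Q_{t-1}\times Q_t$. The segments of $W$ correspond to the total assignments of $Q$.

The *scope* of a value $x\in P$ consists of the variables $s-1$ and $s$ for each position $(s-1,s)$ of $x$. It has at most $2(m+1)$ elements. For an assignment $h$ to the scope, let $x[h]$ be obtained by replacing each such position with $(h(s-1),h(s))$. Set

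$$D=\{\,x[h] : x\in P,\ h\text{ satisfies all constraints of }Q\text{ within the scope of }x\,\}.$$

For every total assignment $g$, the set $P[g]$ is a parse, because its positions are ordered as in $P$. It need not be contained in $D$.

**Lemma 2** *The set $D$ contains a parse if and only if $Q$ has a solution.*

**Proof:** If $g$ is a solution, then $P[g]\subseteq D$. Conversely, consider a parse in $D$ on the segment $g$. For each $x\in P$ it contains some $x[h]$, and by (F1), $h$ agrees with $g$. Every vertex and edge of $\Gamma'$ lies within some scope, so $g$ is a solution. □

### 3.2 The Level of Consistency

We use the theorem of Atserias et al. (2007) in the following form, obtained by giving each vertex its own unary predicate. *If a graph has treewidth greater than $K$, then some unsatisfiable CSP on it has a nonempty family $\mathcal S$ of partial solutions, each on at most $K$ variables, which is closed under restriction and in which every member on fewer than $K$ variables extends to any further variable.*

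**Theorem 4** *A grammar of valence $m$ and any arity which is search-free at level $k$ has width at most $2(m+1)k+3$.*

**Proof:** Put $K=2(m+1)k+2$, and suppose that $\Gamma(P)$ has treewidth greater than $K+1$. Then $\Gamma'$ has treewidth greater than $K$. Take $Q$ and $\mathcal S$ as above, and construct $W$ and $D$. We regard the variables $0$ and $n$ as always assigned and do not count them.

Let $F$ consist of the sets $f[h]$ such that $f\subseteq P$, $|f|\le k$, and $h\in\mathcal S$ is defined on the union of the scopes in $f$. These are subsets of $D$, and $F$ is nonempty and closed under subsets.

Given $f$ and $h$, we choose a total assignment $g$ from left to right so that

$$h\cup g|_{\{t-1,t\}}\in\mathcal S\qquad\text{for all }t.$$

This is possible because $h$ assigns at most $K-2$ variables. At each step we restrict to $h\cup g|_{\{t\}}$ and extend to $t+1$. Since $g$ agrees with $h$, the set $f[h]$ is contained in $P[g]$ and is therefore admissible.

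Now suppose $|f|<k$, and let $y\in P$ be a value of word $t$. We can extend $h\cup g|_{\{t-1,t\}}$ within $\mathcal S$ to the rest of the scope of $y$. This extends $f[h]$ within $F$ to the corresponding role of the segment $g$. Hence $g$ is a supporting segment, and $F$ is MUSE $k$-consistent. But by Lemma 2, $D$ contains no parse. □

### 3.3 Other Methods of Inference

The limitation is not peculiar to $k$-consistency. Monotone circuits also cover, for example, unit propagation on polynomial-size clausal decompositions with auxiliary variables (Bessiere, Katsirelos, Narodytska, & Walsh, 2009).

**Theorem 5** *If a grammar has infinite width, then its parsing problem has no polynomial-size monotone circuits. Unless FPT = W[1], it has no polynomial-time algorithm.*

**Proof:** We combine Lemma 2 with the usual grid encoding of cliques (see Grohe, 2007). Graphs of sufficiently large treewidth contain the $q\times q$ grid as a minor (Robertson & Seymour, 1986). So for each $q$ there is a parse $P$ whose graph $\Gamma'$ has this minor, with connected branch sets $V_{ij}$.

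Given a graph on $N$ vertices, let the labels of every variable be the ordered pairs of its vertices. Edges within a branch set require equal labels. Edges between $V_{ij}$ and $V_{i,j+1}$ require equal first coordinates, and edges between $V_{ij}$ and $V_{i+1,j}$ require equal second coordinates. In $V_{ij}$, the two coordinates must be equal if $i=j$ and adjacent if $i\ne j$. This CSP is satisfiable exactly when the graph has a $q$-clique.

Here $T=(n-1)N^2+1$, and each statement $x[h]\in D$ is either constant or a conjunction of edge variables. Polynomial-size monotone circuits for parsing would thus give, for every fixed $q$, monotone circuits of size $O(N^c)$ for $q$-clique, with $c$ independent of $q$. This contradicts the lower bound $\Omega(N^q/\log^{2q}N)$ of Razborov (1985).

A suitable $P$ can be found by exhaustive search in time depending only on $q$. Polynomial-time parsing would therefore make the W[1]-complete clique problem (Downey & Fellows, 1995) fixed-parameter tractable. □

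## 4. Grammars of Finite Width

In this section, we extract an MCFG from a grammar of finite width. The method is the finite-type argument familiar from the work on tree-like graphs cited in Section 1.2. We give it directly because we need both the bound on the dimension and the preservation of modifiees.

### 4.1 Types

Let $G$ have width $w$, valence $m$, and arity at most $a$, where $a\ge1$. Table 2 gives the notation for a nonempty set $X$ of words in a parse.

| Notation | Meaning |
|---|---|
| block | A maximal run of consecutive words of $X$. |
| port | A word of $X$ pointed to from outside $X$, or a word outside $X$ pointed to from $X$. |
| marks | The ports, and an opening and a closing bracket around each block. |
| profile | For a tuple of values of $X$: their categories, role-ids and labels, and the order of their positions relative to each other and to the marks. |
| type | The left-to-right pattern of marks, and the set of profiles of all tuples of at most $a$ values of $X$. |

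Table 2: Notation for a set $X$ of words.

Call $X$ *thin* if a set of at most $w+1$ vertices meets every edge of $\Gamma(P)$ leaving $X$. Each of these vertices meets at most two edges between consecutive words, so $X$ has at most $w+2$ blocks. Each port is one of these vertices or is pointed to by one, so there are at most $(w+1)(1+m|R|)$ ports. Thin sets therefore have finitely many types.

A *hierarchy* on a set is a recursive division of it into two nonempty parts, ending in singletons.

**Lemma 3** *The words of every parse have a hierarchy of thin sets.*

**Proof:** Root a tree decomposition of width at most $w$. For each word $t$, attach a new leaf with bag $\{t\}$ to a node containing $t$. Duplicate nodes until each has at most two children. Let $X_\nu$ be the set of words whose new leaves are at or below $\nu$.

The two ends of an edge leaving $X_\nu$ share a bag. One of them therefore occurs both inside and outside the subtree at $\nu$, and so belongs to the bag of $\nu$. The distinct nonempty sets $X_\nu$ form the required hierarchy. □

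Suppose that $X$ in a parse $P$ and $X'$ in a parse $P'$ have the same type. To *exchange* $X$ for $X'$, replace each block of $X$ by the corresponding block of $X'$, together with its values. Redirect every pointer that enters or leaves the set to the corresponding port. Call the result $P''$.

**Lemma 4** *The result $P''$ is a parse. The exchange preserves the type and the ports of every set which contains $X$, is disjoint from $X$, or is a subset of $X'$.*

**Proof:** Call a point *exterior* if it is a word outside $X$, a port of $X$, or a word boundary not interior to a block. The exterior points of $P$ and $P''$ correspond in order. All positions of values outside $X$ are exterior.

The profile of a tuple of inside values determines how each of its positions compares with every exterior point. A position which is a port is itself exterior. Any other position lies in a known block and in a known order with the ports of that block, and the block contains no other exterior points.

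Take a tuple of at most $a$ values of $P''$. Keep its outside values, and replace its inside values by a tuple from $X$ with the same profile. The resulting tuple of $P$ has the same categories, role-ids and labels. Its positions have the same order relative to each other and to all exterior points. Hence the constraints hold in $P''$. The same matching also works from $P$ to $P''$.

If a set contains $X$ or is disjoint from it, then all its marks are exterior. Matching single values shows that its ports are unchanged, and matching tuples shows that its profiles are unchanged. For a subset of $X'$, observe that the words and ports of $X'$ retain their order and that its values retain their modifiees, up to the correspondence of ports. Moreover, the same words of $X'$ are pointed to from outside. □

### 4.2 Extracting a Multiple Context-Free Grammar

The nonterminals of the MCFG $H$ are the types occurring in the hierarchies of Lemma 3. Its start symbols are the types of whole sentences. A singleton of type $\tau$ and category $c$ gives a rule $\tau\to c$. A division of $X$ into $X_1$ and $X_2$ gives a rule $\tau\to\varphi(\tau_1,\tau_2)$, where $\varphi$ describes how the blocks of $X_1$ and $X_2$ form those of $X$. With the rule we also record which ports of these three sets are the same word. There are finitely many rules.

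**Theorem 6** *A grammar of finite width $w$ generates a multiple context-free language of dimension at most $w+2$.*

**Proof:** Lemma 3 gives $L(G)\subseteq L(H)$. For the converse, we show that every derivation of $H$ is *realized*: some set of words in some parse has a hierarchy with exactly the types and rules of that derivation.

**Base case:** A rule $\tau\to c$ is realized by the singleton from which it came.

**Induction step:** Take a parse and sets $X,X_1,X_2$ from which the top rule came. Exchange $X_1$ for a realization of the first subderivation, and then $X_2$ for a realization of the second. By Lemma 4, the result is a parse in which all the required types and coincidences of ports are retained. The arrangement of blocks is also unchanged.

Finally, given a derivation from a start symbol, exchange a whole sentence of that type for a realization of the derivation. This gives a parse of the derived string. □

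### 4.3 Keeping the Original Parses

A grammar writer may want to retain the dependencies as well as the language. Say that $G'$ *refines* $G$ if two conditions hold. First, the label and modifiees of each value for one designated role of $G'$ spell out values for all the roles of $G$ at that word. Second, on every segment, the parses of $G'$ spell out exactly the parses of $G$.

**Theorem 7** *For any grammar $G$, the following are equivalent:*

1. *$G$ has finite width.*
2. *$G$ has a binary refinement, of some valence, which is search-free at level 2.*
3. *The parsing problem of $G$ has polynomial-size monotone circuits.*

*If FPT ≠ W[1], these conditions are also equivalent to the parsing problem being solvable in polynomial time.*

**Proof:** Assume (2). To solve an instance for $G$, keep those designated values of the refinement which spell out only members of $D$, and keep all values of its other roles. Lemma 1 then gives (3) and a polynomial-time algorithm. Theorem 5 shows that (3) implies (1), and that a polynomial-time algorithm implies (1) if FPT ≠ W[1].

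Assume (1), and construct $G_H$ from the MCFG of Section 4.2. Let each item carry one additional position for every port of its type. Add two requirements to C1. At an inner value, the port positions satisfy the equalities recorded with the rule. At a leaf, a port inside the block is the word itself. The proof of Theorem 1 applies unchanged, with encodings now carrying port positions that meet these requirements.

The type of a singleton gives the label of each role and identifies each modifiee as the word itself or as a port. A leaf value therefore spells out values of $G$. Every parse of $G$ is spelled out by the encoding of its own hierarchy.

Conversely, the proof of Theorem 6 realizes any complete derivation by a parse $P$, whose true port positions meet the requirements. No other choice of positions does. Indeed, the sets in the hierarchy having a word $s$ as a port correspond to the tree edges on the paths from the leaf of $s$ to the leaves of the words pointing to $s$. The recorded equalities carry the position of $s$ along all these paths. Thus every encoding of the derivation spells out $P$. □

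## 5. The Characterization

### 5.1 The Languages of Search-Free Grammars

**Theorem 8** *For $L\subseteq\Sigma^+$, the following are equivalent:*

1. *$L$ is multiple context-free.*
2. *$L$ has a binary grammar, of some valence, which is search-free at level 2.*
3. *$L$ has an ordinary grammar of arity three which is search-free at some level.*
4. *$L$ has a search-free grammar of some arity and valence.*
5. *$L$ has a grammar whose parsing problem has polynomial-size monotone circuits.*

*If FPT ≠ W[1], these conditions are also equivalent to $L$ having a grammar whose parsing problem is solvable in polynomial time.*

*Suppose $L$ has dimension $d$. Let $k$ be the least level of a search-free ordinary grammar for $L$, of any arity, and let $m$ be the least valence in (2). Then*

$$\frac{d-5}{4}\le k\le 12d+18,\qquad \frac{d-9}{4}\le m\le 6d+9.$$

**Proof:** Theorems 1 and 2 show that (1) implies (2) and (3), and each of these implies (4). By Lemma 1, (4) implies both (5) and polynomial-time parsing. Theorems 5 and 6 lead from (5) back to (1), and also from polynomial-time parsing to (1) if FPT ≠ W[1].

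The upper bounds come from Section 2. By Theorems 4 and 6, a grammar for $L$ of valence $m'$ which is search-free at level $k'$ satisfies $d\le2(m'+1)k'+5$. Taking $m'=1$ or $k'=2$ gives the lower bounds. □

The language $\{a_1^n\cdots a_{2q+1}^n:n\ge1\}$ is multiple context-free but has no MCFG of dimension $q$ (Seki et al., 1991). For ordinary grammars, therefore, no single level reaches the whole class, however many roles and labels are used.

### 5.2 Why Word Graphs Are Needed

If Definition 5 is restricted to single sentences, the characterization fails.

**Theorem 9** *There is an ordinary binary grammar whose language is not multiple context-free, but for which arc consistency decides the parsing problem on every sentence and every $D$.*

**Proof:** Use the categories $a,b,a',b'$, one role and one label. Each word must point to a word with the same letter and the opposite priming. If two words are both primed or both unprimed, their modifiees must be strictly ordered in the same way as the words.

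This generates the nonempty strings of the *twin shuffle*, in which the primed and unprimed subsequences agree apart from the primes. Every recursively enumerable language is the image of the twin shuffle under a rational transduction (Engelfriet & Rozenberg, 1980). Multiple context-free languages are decidable and closed under rational transductions (Seki et al., 1991), so this language is not among them.

Given arc consistent nonempty domains, choose the rightmost modifiee for every word, as for max-closed constraints (Jeavons & Cooper, 1995). Each chosen modifiee is a word of the required category. If $u<v$ have the same priming, the choice for $u$ is supported by a later modifiee for $v$, and the choice for $v$ is at least that late. The choices thus form a parse. □

### 5.3 Why Pruning Is Needed

The characterization also fails if $D$ is required to contain all values.

**Theorem 10** *The language $\{a^n:n\ge1\text{ is not a power of two}\}$ is not multiple context-free. It has an ordinary grammar of arity four for which MUSE 6-consistency decides the parsing problem on every unpruned word graph.*

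**Proof:** The language is not semilinear, so it is not multiple context-free (Seki et al., 1991).

Use three roles. The roles $prev$ and $next$ point to the neighboring words, or are nil at the ends of the sentence. This is enforced by forbidding any word in the interval passed over. The role $half$ of word $t$ points to word $\lceil t/2\rceil$. Its label gives the parity of $t$ and a bit saying whether $t$ is a power of two.

These values are enforced by recurrences, each on at most four values. The first word is odd, points to itself, and has bit 1. Parity alternates. For $t>1$, $half(t)$ equals $half(t-1)$ if $t$ is even, and $next(half(t-1))$ otherwise. The bit of such a $t$ is 1 exactly when $t$ is even and the bit of $half(t)$ is 1. Finally, we require the last word to have bit 0.

Suppose that $F$ is MUSE 6-consistent although every segment has a power of two as its number of words. No time point on a segment has incoming paths from $0$ of two lengths $\alpha\ne\alpha'$ and outgoing paths to $T$ of two lengths $\beta\ne\beta'$. For we would have

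$$(\alpha+\beta)+(\alpha'+\beta')=(\alpha+\beta')+(\alpha'+\beta),$$

whereas a sum of two powers of two determines its summands.

On a supporting segment of the empty set, let $v$ be the last word whose beginning is reached from $0$ by paths of only one length. Then the paths from the end of $v$ to $T$ also have only one length. All segments through $v$ therefore have the same length $n$, and each position on them has an index independent of the segment.

Fix a value $x$ at $v$ with $\{x\}\in F$. By (F2), in any member of $F$ of size at most five which contains $x$, the positions are ordered by their indices. We claim that every $y$ with $\{x,y\}\in F$ is, in terms of indices, the intended value. For $prev$ and $next$, this follows from a supporting segment of $\{x,y\}$. For $half$, use induction on the index. Extend $\{x,y\}$ by the at most three other values in a recurrence for $y$. They are the intended ones, so the recurrence forces that part of $y$.

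Now extend $\{x\}$ by the $next$ and $half$ values at index $n$. They describe a last word with bit 1, contradicting admissibility. □

## 6. Conclusion

The two languages with which Helzerman and Harper demonstrated MUSE parsing are both multiple context-free. We have shown that this class is exactly what propagation can handle when it must succeed on every word graph and under every pruning. For ordinary grammars of unrestricted arity, the necessary level of consistency is proportional to the dimension of the language. For an individual grammar, finite width decides whether its parses can be retained in a search-free refinement. Our constructions establish existence and are not tuned for speed.

One case remains open. By Theorems 3 and 8, the languages of search-free grammars with both binary constraints and a single modifiee include the context-free languages and are included in the multiple context-free languages. We do not know whether the second inclusion is strict.
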